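# Co-RL Learns the Intersection: A Sharp Condition for Unsupervised Reasoning to Emerge from a Cohort

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning for reasoning usually needs ground-truth answers. Co-RL (Yang et al., 2026) replaces them with the majority vote of another model and, in experiments, matches training with ground-truth rewards. Its existing theory treats one prompt, two answers and two agents, where training only reproduces the choice of the averaged initial models. In this work, we determine what Co-RL learns when parameters are shared across prompts. We study linear-softmax agents whose Gaussian features are whitened within each agent and arbitrarily correlated across agents, for any number of agents, answers and rollouts. If every agent can represent the correct rule and starts above chance, the cohort converges to one deterministic policy in the *intersection* of the agents' feature spaces. When the correct rule is the only direction they all share, every agent's error on unseen prompts tends to zero at rate $t^{-1/3}$, which GRPO with ground-truth rewards cannot beat. When they share more, no label-free method can identify the correct rule. The sampled algorithm needs only linearly many unlabeled prompts in the feature dimension, and it succeeds in cases where self-rewarding and every ensemble of the initial models stay near chance.

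## 1 Introduction

Label-free reinforcement learning derives rewards from model outputs instead of reference answers. Self-rewarding methods such as TTRL use the learner's own majority vote (Zuo et al., 2025). Co-RL (Yang et al., 2026) places several models on a directed ring and rewards each for agreeing with its predecessor. Its authors report that diverse cohorts match ground-truth training on held-out benchmarks, outperform ensembles of self-rewarded models, and avoid collapse. They leave open how the number, diversity and topology of the agents govern these effects.

Their theorem considers two agents that answer one binary prompt correctly with probabilities $p_A$ and $p_B$. Both converge to the correct answer exactly when $p_A+p_B>1$. This is the condition under which averaging the initial policies already gives the correct answer. The theorem therefore does not explain how a cohort could learn something that its initial vote gets wrong. This raises the question: *when can agreement between imperfect models replace the ground truth entirely?*

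We answer it in a model where parameters are shared across prompts and each model family is a feature space. The expected Co-RL update turns each agent toward the projection of its peer onto its own feature space. A mistake survives repeated trips around the ring only if every agent can represent it.

This gives a necessary and sufficient condition (Theorem 1). Suppose all agents can represent the correct rule and start above chance, by however little. If no other direction is common to all feature spaces, Co-RL reaches perfect accuracy, and its error is asymptotically at most a constant times that of ground-truth GRPO. Otherwise the correct rule is not identifiable without labels. The agents' errors may be almost perfectly correlated.

We extend the result to sampled updates, non-Gaussian features, approximately representable rules and other supervision graphs. For two agents, we also obtain a dataset-level version of the threshold $p_A+p_B>1$ and prove convergence in a regime where self-rewarding collapses.

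## 2 Related Work

**Self-rewarding RL.** Huang et al. (2025) and He et al. (2026) describe self-improvement as sharpening of the initial distribution. Ding (2026) traces collapse to the growth of shared kernel modes, and the self-rewarding half of our Theorem 6 is an exactly solvable instance of that mechanism. Wilson et al. (2026) argue that vote errors cancel across prompts when their gradients share no direction. They compare single updates, whereas we control whole trajectories.

**Co-training and self-training.** Blum and Mitchell (1998) boost a weak predictor using conditionally independent views. Balcan et al. (2004) replace independence by expansion, for learners that are never confidently wrong. Self-training can improve a linear classifier when the inputs form clusters (Oymak and Gulcu, 2020; Frei et al., 2022). Our model has dependent views, confidently wrong agents and no clusters.

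**Projections between models.** Cyclic orthogonal projections converge to the projection onto the intersection (Halperin, 1962). Canonical correlations underlie multi-view regression (Kakade and Foster, 2007) and can be computed by alternating least squares (Lu and Foster, 2014). Closest in spirit, Afonin and Karimireddy (2022) relate alternating distillation between kernel ridge regressors to alternating projections, and show that it decays to zero. These iterations rest on least squares. Co-RL uses plurality votes, normalized on-policy advantages and simultaneous gradient steps whose sizes vanish as the policies sharpen.

**Proof tools.** Using Gaussian inputs to reduce a nonlinear fit to a linear one is classical (Stein, 1981; Brillinger, 1982). We also use convex-hull arguments from consensus theory (Moreau, 2005) and standard eigenvector perturbation (Stewart, 1973).

## 3 Preliminary

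### 3.1 Policies with Shared Parameters

A prompt $x=(z_1,\dots,z_m)$ offers $m\ge2$ answers, with independent features $z_a\sim\mathcal N(0,I_d)$. An unknown unit vector $v$, the *correct rule*, determines the correct answer $a^\star=\arg\max_a\langle v,z_a\rangle$. A weight vector $w$ defines

$$
\pi_w(a\mid x)\propto e^{\langle w,z_a\rangle},\qquad
\operatorname{Acc}(w)=\mathbb E_x\,\pi_w(a^\star\mid x),\qquad \operatorname{Err}(w)=1-\operatorname{Acc}(w).
$$

We call $w$ *above chance* if $\operatorname{Acc}(w)>1/m$. This is equivalent to $\langle w,v\rangle>0$ (Lemma 2). The prompt distribution does not depend on $v$, so unlabeled prompts alone reveal nothing about it.

### 3.2 Cohort Diversity

Agent $n\in\{1,\dots,N\}$, with $N\geq2$, has a feature space $V_n\subseteq\mathbb R^d$ with orthogonal projection $P_n$. It sees only the vectors $P_nz_a$ and has weights $w_n\in V_n$. This describes any jointly Gaussian centered features that are whitened within each agent. Let $V_\cap=\bigcap_nV_n$, with projection $P_\cap$. We measure diversity by the gap

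$$
g=1-\|P_N\cdots P_1(I-P_\cap)\|.
$$

Always $g>0$, because a vector that keeps its length through all $N$ projections lies in $V_\cap$. We write $r_n=|w_n|$ and $u_n=w_n/r_n$.

## 4 Method

We analyze Co-RL with $K\ge2$ rollouts and GRPO advantages (Shao et al., 2024). Following the analysis of Yang et al., we omit clipping and the KL term.

> **Algorithm 1 (Co-RL).** At each step:
> 1. Draw a fresh prompt $x$. Each agent samples $a_n^1,\dots,a_n^K\sim\pi_{w_n}(\cdot\mid x)$.
> 2. Agent $n$ takes as its label the most frequent answer of agent $n-1$ (mod $N$), with uniform tie-breaking.
> 3. A rollout earns reward 1 if it matches the label and 0 otherwise. Standardizing within the group gives advantages $\hat A_n^k$, which are zero if the rewards are constant.
> 4. Update $w_n\leftarrow w_n+\varepsilon\eta_nP_n\frac1K\sum_k\hat A_n^k\nabla_w\log\pi_{w_n}(a_n^k\mid x)$.

Here $\varepsilon$ is the step size and $\eta_n>0$ is an agent-specific rate. Let $F(w,w')$ be the expectation of $\frac1K\sum_k\hat A^k\nabla_w\log\pi_w(a^k\mid x)$ for a learner $w$ supervised by $w'$. The expected continuous-time dynamics are

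$$
\dot w_n=\eta_nP_nF(w_n,w_{n-1}).\tag{1}
$$

## 5 Theoretical Analysis

All proofs are in Appendix A.

### 5.1 Diverse Cohorts Recover the Ground Truth

**Proposition 1 (Training dynamics).** *There are scalars $\alpha>0$ and $\beta$, depending only on $m,K,|w|,|w'|$ and $\langle w,w'\rangle$, such that*

$$F(w,w')=\alpha w'+\beta w.$$

The term $\beta w$ changes only the learner's confidence. The other term turns it toward $P_nw'$. The next proposition shows why the peer must be a different model, and why it helps to train the peer too.

**Proposition 2 (Limits of the alternatives).**

1. *If rewards depend only on an agent's own answer probabilities and rollouts, its expected update is a multiple of $w_n$.*
2. *Against a frozen teacher $w'$, agent $n$ stays in the span of $w_n(0)$ and $P_nw'$.*
3. *For every $\delta>0$ there is an above-chance cohort with $V_\cap=\mathbb Rv$ for which every rule that maps the agents' initial answer distributions on a prompt to an answer has accuracy at most $1/m+\delta$.*

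For an above-chance cohort, fix $\Gamma$ such that all $\eta_n$, $|w_n(0)|$ and $\langle w_n(0),v\rangle$ lie in $[1/\Gamma,\Gamma]$.

**Theorem 1 (Co-RL learns the intersection).** *Suppose $v\in V_\cap$ and every agent starts above chance. Consider the dynamics (1).*

1. **Consensus.** *All $r_n(t)\to\infty$, and all $u_n(t)$ converge to the same unit vector in $V_\cap$. It is a nonnegative combination of the vectors $P_\cap w_n(0)$. The largest angle between an agent and $v$ never increases. With $c,C>0$ depending only on $m,K,\Gamma$,*
$$\operatorname{dist}(u_n(t),V_\cap)\le C\exp(-c\,g\,t^{1/3}/N).\tag{2}$$

2. **Recovery at the supervised rate.** *If $V_\cap=\mathbb Rv$, every agent satisfies*
$$\limsup_{t\to\infty}\,t^{1/3}\operatorname{Err}(w_n(t))\le C_0(\min_j\eta_j)^{-1/3}.$$
*GRPO with ground-truth rewards and rate $\eta$ satisfies, from any initialization,*
$$\liminf_{t\to\infty}\,t^{1/3}\operatorname{Err}(w(t))\ge c_0\eta^{-1/3}.$$
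*The constants $c_0,C_0>0$ depend only on $m$ and $K$.*

3. **Necessity.** *If $V_\cap\ne\mathbb Rv$, another rule $v'$ satisfies the same hypotheses. No procedure using only unlabeled prompts, the feature spaces and the initial weights has vanishing error under both $v$ and $v'$.*

The constants in part 2 depend on neither $g$ nor the initial accuracy. A weak or nearly homogeneous cohort pays only through a longer initial phase.

> **Takeaway: a cohort removes every mistake that at least one member cannot represent.** Take agents that score 50.1% on a binary task and whose best per-prompt ensemble scores below 51%. Self-rewarding only rescales their logits. If the correct rule is their only common direction, Co-RL takes every one of them to 100% on unseen prompts.

### 5.2 Sampled Updates and Imperfect Features

**Theorem 2 (Linearly many unlabeled prompts).** *Assume the hypotheses of Theorem 1 and $V_\cap=\mathbb Rv$. Let $\bar d=\max_n\dim V_n$ and $\delta>0$. There are $t_1$ and $B$, depending only on $\delta,m,K,N,g,\Gamma$, with the following property. After $T\ge B\bar d$ steps of Algorithm 1 with $\varepsilon=t_1/T$, all agents have error at most $\delta$ with probability at least $1-\delta$.*

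*The same holds if the features have independent coordinates with mean 0, variance 1 and third absolute moments at most $\kappa$, under two further conditions. The configuration $(v,(V_n,w_n(0))_n)$ is rotated by one uniformly random orthogonal matrix, and $d$ exceeds a constant depending only on $\kappa$ and the parameters above.*

Some distributional assumption is needed, as Appendix A.11 shows. Exact representability is not needed. The next result allows $V_\cap=\{0\}$.

**Theorem 3 (Approximately representable rules).** *Let $\tilde g=1-\|P_N\cdots P_1(I-vv^\top)\|>0$. Suppose that, for all $n$,*

$$\operatorname{dist}(v,V_n)\le\delta\le\frac{\tilde g}{8N},\qquad \langle u_n(0),v\rangle>\frac{3N\delta}{\tilde g}.$$

*Then under (1) each $u_n(t)$ converges, and its limit is within angle $\arcsin(3N\delta/\tilde g)$ of $v$.*

The limits may differ across agents. This is consistent with the lasting disagreement that Yang et al. observe between model families.

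### 5.3 Number of Agents and Topology

Suppose the $V_n$ are independent uniformly random $k$-dimensional spaces containing $v$, with $k<d$. Their orthogonal complements span $v^\perp$ almost surely if $N(d-k)\ge d-1$, and never otherwise. By Theorem 1, label-free recovery thus has the exact threshold

$$N\ge\frac{d-1}{d-k}.$$

More expressive agents need larger cohorts, because they can copy more of one another's mistakes.

For other topologies, let agent $n$ use agent $j$'s vote with probability $W_{nj}$, and add weight decay $\lambda$:

$$
\dot w_n=\eta_n\Big(\sum_jW_{nj}P_nF(w_n,w_j)-\lambda w_n\Big).\tag{3}
$$

Let $\alpha_0$ be the value of $\alpha$ at $w=w'=0$.

**Theorem 4 (Any strongly connected topology).** *Suppose $W$ is irreducible, $0<\lambda\le\alpha_0/2$, $v\in V_\cap$, and every agent starts above chance. Then all $u_n(t)$ converge exponentially fast to one unit vector in $V_\cap$. If $V_\cap=\mathbb Rv$, this vector is $v$.*

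### 5.4 Two Agents: Basin and Stability

Let the agents be $A$ and $B$, with $V_\cap=\mathbb Rv$. In the next theorem one of them may start below chance.

**Theorem 5 (Dataset-level basin).** *Suppose $\eta_A=\eta_B$ and $r_A(0)=r_B(0)$. Under (1), both accuracies tend to 1 if $\langle w_A(0)+w_B(0),v\rangle>0$, and to 0 if this quantity is negative. For $m=2$, the first condition is equivalent to*

$$\operatorname{Acc}(w_A(0))+\operatorname{Acc}(w_B(0))>1.$$

Yang et al. need $p_A+p_B>1$ on each prompt that is to be solved. With shared parameters, it need only hold on average.

Finally, we drop whitening. If agent $n$ has features $\Phi_nz_a$, gradient ascent replaces $\eta_nP_n$ in (1) by $T_n=\eta_n\Phi_n^\top\Phi_n$. This can be any positive semidefinite matrix with range $V_n$.

**Theorem 6 (Diversity prevents collapse).** *Let $m=2$ and let $K\ge3$ be odd.*

1. *Under majority-vote self-rewarding, $u_A(t)$ converges to the normalized projection of $w_A(0)$ onto the top eigenspace of $T_A$, provided this projection is nonzero. If that eigenspace is also orthogonal to $v$, the accuracy tends to $1/2$, however high it starts.*
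2. *Under Co-RL, both accuracies tend to 1 if both agents start above chance and*
$$\langle u_A(0),u_B(0)\rangle>1-g+\frac{C_*}{\min_nr_n(0)^2}.$$
*Here $C_*$ depends only on $K$ and the extreme nonzero eigenvalues of $T_A,T_B$.*

The number $1-g$ is the largest correlation that the two agents can attain without using $v$. The condition asks that they initially agree by more than this.

## 6 Conclusion

In this work, we showed that Co-RL with linear-softmax policies converges to the intersection of the agents' feature spaces. In the whitened Gaussian model it recovers the correct rule exactly when that rule is identifiable without labels, at the rate of supervised GRPO. The analysis assumes fixed features and single-step answers, and we have not tested its predictions on language models. Feature learning, general graphs without weight decay, and general covariances beyond two agents and two answers remain open.

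## Appendix A. Complete Proofs

For a learner $w$ and peer $w'$, write $\ell_a=\langle w,z_a\rangle$ and $\ell'_a=\langle w',z_a\rangle$. Let $p$ and $q$ be the corresponding softmax vectors. The norms are $r,r'$, the directions are $u,u'$, and $\theta$ is the angle between them. Let $D_a$ count the peer's rollouts equal to $a$, and let $M_b(q)$ be the probability that $b$ wins its vote. Positive constants $c,C$ may change from line to line.

### A.1 Proof of Proposition 1

**Update under a fixed label.** Suppose the label is $b$ and $i$ rollouts match it, with $0<i<K$. The advantages sum to zero, so the update is

$$\frac1K\sum_k\hat A^kz_{a^k}=\frac{\sqrt{i(K-i)}}K\,(z_b-\tilde z),$$

where $\tilde z$ is the mean feature of the other rollouts. Given $i$, the mean of $z_b-\tilde z$ is $\sum_ap_a(z_b-z_a)/(1-p_b)$. Averaging over $i$, the label and the prompt gives

$$
F=\mathbb E\sum_{a,b}M_b(q)\,h(p_b)\,p_a\,(z_b-z_a),\qquad
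h(s)=\mathbb E_{H\sim\operatorname{Bin}(K-1,s)}\sqrt{\frac H{K-H}}.\tag{4}
$$

The polynomial $h$ satisfies $cs\le h(s)\le Cs$ on $[0,1]$. With $f(i)=\sqrt{i/(K-i)}$, we have $sh'(s)=\mathbb E[H(f(H)-f(H-1))]$. Since $i(\sqrt i-\sqrt{i-1})>\sqrt i/2$ for $i\ge1$,

$$sh'(s)>h(s)/2>0\qquad(0<s\le1).\tag{5}$$

**Lemma 1 (Plurality votes).** *Let $\partial_a=\partial/\partial\ell'_a$ and $a\ne b$.*

1. *We have $(\partial_b-\partial_a)M_b\ge0$. If $q_b\le q_a$, this derivative is at least $Kq_b^K$.*
2. *If $q_a\ge q_b$, then $M_a/M_b\ge q_a/q_b$.*

*Proof.* (1) Differentiating the multinomial law gives

$$(\partial_b-\partial_a)M_b=\mathbb E\big[\mathbf 1\{b\text{ wins}\}\,(D_b-D_a+K(q_a-q_b))\big].$$

If $q_b\le q_a$, the integrand is nonnegative, and the event $D_b=K$ contributes at least $Kq_b^K$. If $q_b>q_a$, then $(\partial_b-\partial_a)q_i<0$ for every $i\ne b$. The perturbation therefore only moves probability onto $b$. Changing a vote to $b$ never hurts $b$, so $M_b$ does not decrease.

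(2) Condition on the counts of the other answers. Let $D^*$ be their maximum (zero if $m=2$), and put $k=D_a+D_b$. If $k$ is odd or $k<2D^*$, then $a$ can win only when $D_a>D_b$. Such an outcome is $(q_a/q_b)^{D_a-D_b}\ge q_a/q_b$ times as likely as the one with the two counts exchanged. This proves the claim in that case.

Otherwise $k\ge2$ is even and $k\ge2D^*$. The larger of $D_a,D_b$ wins, and in a tie each wins with the same probability $\omega\le1/2$. The ratio of winning probabilities is smallest at $\omega=1/2$. Deleting one of the $k$ votes at random shows that it then equals the ratio for a two-answer vote of odd size $k-1$. That case was just treated. ∎

**Gaussian integration by parts.** Write $F=\mathbb E\sum_aG_a(\ell,\ell')z_a$, where $G_a=\sum_bM_b(q)h(p_b)(\delta_{ab}-p_a)$. Each $G_a$ is a polynomial in $(p,q)$, so its derivatives of every order are bounded. The identity $\mathbb E[zf(z)]=\mathbb E\nabla f(z)$ gives $F=\alpha w'+\beta w$, with

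$$
\alpha=\mathbb E\sum_{a,b}h(p_b)\,p_a\,(\partial_b-\partial_a)M_b,\qquad
\beta=\mathbb E\sum_a\frac{\partial G_a}{\partial\ell_a}.\tag{6}
$$

The law of $(\ell,\ell')$ depends only on $r,r'$ and $\langle w,w'\rangle$. Lemma 1(1) gives $\alpha>0$. ∎

### A.2 Dimension-Free Estimates

**Lemma 2.** *The following hold with constants depending only on $m,K$, except where indicated.*

- **(a)** *$F$ is globally Lipschitz. The coefficients $\alpha,\beta$ are bounded and continuous. Their values at the origin satisfy $\beta_0>-\alpha_0/2$.*
- **(b)** *$|F|\le C/(1+r)$ and $|\langle u,F\rangle|\le C/(1+r)^2$. Both bounds also hold for ground-truth labels.*
- **(c)** *$\alpha\ge c(\pi-\theta)^{m-1}/((1+r)(1+r'))$.*
- **(d)** *If $r'\ge r\ge r_0>0$, then $\langle w,F\rangle\ge c(r_0)/r-C\theta$.*
- **(e)** *$c/(1+r)\le\operatorname{Err}(w)\le C/(1+r)+C\angle(w,v)$.*
- **(f)** *$\operatorname{Acc}(w)-1/m$ has the sign of $\langle w,v\rangle$.*

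*Proof.* **(a)** For a unit vector $e$, apply Cauchy–Schwarz to differences of $\langle e,F\rangle=\mathbb E\sum_aG_a\langle e,z_a\rangle$. Since $G$ is Lipschitz, so is $F$. Boundedness and continuity of $\alpha,\beta$ follow from (6). At the origin, with $h,h'$ evaluated at $1/m$,

$$\alpha_0=h\,\big(\mathbb E\max_bD_b-K/m\big),\qquad\beta_0=(1-1/m)(h'/m-h).$$

The first sampled answer has expected count $1+(K-1)/m$, so $\alpha_0\ge(1-1/m)h$. Now apply (5).

**(b)** Each coefficient in (4) with $a\neq b$ is at most $Cp_ap_b\le Ce^{-|\ell_a-\ell_b|}$, whatever the label distribution. Thus, with $Z=z_1-z_2$,

$$|\langle e,F\rangle|\le C\,\mathbb E\big[e^{-r|\langle u,Z\rangle|}\,|\langle e,Z\rangle|\big].$$

This is at most $C/(1+r)^2$ for $e=u$. By independence, it is at most $C/(1+r)$ for unit $e\perp u$.

**(c)** Put $X_a=\langle u,z_a\rangle$ and $Y_a=\langle u',z_a\rangle$. Let $E_X$ be the event that $X_1+X_2\ge0$ and $X_a\le0$ for all $a\ge3$. Define $E_Y$ likewise. Then $\Pr(E_X\cap E_Y)=((\pi-\theta)/2\pi)^{m-1}$. These events are independent of $z_1-z_2$, and hence of

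$$E'=\{|X_1-X_2|\le1/(1+r),\ \ 0\le Y_2-Y_1\le1/(1+r')\}.$$

Šidák's (1967) inequality states that $\Pr(|U|\le s,|U'|\le s')\ge\Pr(|U|\le s)\Pr(|U'|\le s')$ for centered jointly Gaussian $U,U'$. Together with symmetry, it gives $\Pr(E')\ge c/((1+r)(1+r'))$.

On $E_X\cap E_Y\cap E'$ we have $p_1,p_2,q_1\ge1/(em)$ and $q_1\le q_2$. By Lemma 1(1), the term $(a,b)=(2,1)$ in (6) is at least $c$ there. All other terms are nonnegative.

**(d)** First let $\theta=0$, and put $\omega_b=M_bh(p_b)/p_b$. By (4),

$$\langle w,F\rangle=\mathbb E\sum_{a<b}p_ap_b(\omega_a-\omega_b)(\ell_a-\ell_b).$$

If $\ell_a\ge\ell_b$, Lemma 1(2) and $r'\ge r$ give $M_a/M_b\ge q_a/q_b\ge p_a/p_b$. Hence

$$\omega_a-\omega_b\ge\frac{M_a}{p_a}\big(h(p_a)-h(p_b)\big)\ge0,$$

and every term is nonnegative. The event $E_X\cap\{1\le\ell_1-\ell_2\le2\}$ has probability at least $c(r_0)/r$. On it, $M_1,p_1\ge1/m$ and $p_2/p_1\in[e^{-2},e^{-1}]$. By (5), the term $(1,2)$ is at least $c$ there.

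For general $\theta$, rotate $w'$ onto the direction $u$ at unit angular speed. Then

$$|\dot q_b|\le r'\sum_{a\ne b}q_aq_b\,|\langle\dot u',z_b-z_a\rangle|.$$

Since $\dot u'\perp u'$, the estimate in (b) gives $\mathbb E|\dot q_b|\le C$. The map $M$ is Lipschitz in $q$. The coefficient of $M_b$ in $\langle w,F\rangle$ has absolute value at most $C\sum_ap_ap_b|\ell_a-\ell_b|\le C$. The rotation therefore changes $\langle w,F\rangle$ by at most $C\theta$.

**(e)** We have $\operatorname{Err}(w)\ge\mathbb E(1-\max_ap_a)$. The event $E_X\cap\{|X_1-X_2|\le1/(1+r)\}$ gives the lower bound. For the upper bound, $1-\max_ap_a\le\sum_{a<b}e^{-|\ell_a-\ell_b|}$ has mean at most $C/(1+r)$. The most likely answer can be wrong only if $w$ and $v$ order some pair of answers differently. For each pair, this has probability $\angle(w,v)/\pi$.

**(f)** Write $\ell_a=\langle w,v\rangle\langle v,z_a\rangle+\zeta_a$. The $\zeta_a$ are i.i.d. and independent of the true scores $\langle v,z_a\rangle$. Each $p_a$ increases strictly in its own logit and decreases in the others. By symmetry, the conditional means of the $p_a$ given the true scores are therefore ordered exactly as the numbers $\langle w,v\rangle\langle v,z_a\rangle$. They sum to 1, which proves the claim. ∎

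By (a), the dynamics have unique global solutions. By (b), under (1),

$$\Big|\frac d{dt}(1+r_n)^3\Big|\le C\eta_n.\tag{7}$$

For $m=2$ and $\rho=\langle u,v\rangle$, conditioning on the logit difference gives

$$2\operatorname{Acc}(w)-1=\mathbb E_{X\sim\mathcal N(0,1)}\Big[\tanh\frac{rX}{\sqrt2}\ \operatorname{erf}\frac{\rho X}{\sqrt{2(1-\rho^2)}}\Big].\tag{8}$$

For $r>0$ this is odd and strictly increasing in $\rho$. It tends to zero with $\rho$, uniformly in $r$.

### A.3 Proof of Proposition 2

A self-rewarded update has mean $P_n\mathbb E\sum_a\tilde G_a(\ell)z_a$ for some functions $\tilde G_a$. The component of $z_a$ orthogonal to $w_n$ is centered and independent of $\ell$. This proves part 1. Part 2 follows from Proposition 1.

For part 3, take orthonormal $v,e_1,\dots,e_N$. Let $V_n=\operatorname{span}(v,e_n)$ and $w_n(0)=sv+e_n$, with $s>0$. Compare the joint law of the true scores and all logits with its version at $s=0$. Their KL divergence is $mNs^2/2$. At $s=0$, every rule has accuracy $1/m$. Pinsker's inequality thus bounds the accuracy by $1/m+s\sqrt{mN}/2$. Choose $s$ small. ∎

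### A.4 Tracing Supervision Backward

The following lemma is used for Theorems 1, 3 and 4. Call $(n,j)$ an edge if $W_{nj}>0$. The ring (1) is the case $W_{n,n-1}=1$, $\lambda=0$ of (3).

**Lemma 3.** *Suppose $\sigma\le1$ and vectors $\xi_n\in V_n$ satisfy the following conditions.*

- *$P_j\xi_n=\sigma\xi_j$ on every edge $(n,j)$, and $\langle\xi_n,w_n(0)\rangle>0$ for every $n$.*
- *The products $\sigma^{-k}P_{n_0}\cdots P_{n_{k-1}}$ along directed paths are uniformly bounded.*
- *$0\le\lambda\le(\sigma-\frac12)\alpha_0$.*

*Then $s_n=\langle\xi_n,w_n\rangle$ satisfies $cr_n\le s_n\le Cr_n$, and $r_n\ge r_0>0$, at all times. The vectors $y_n=w_n/s_n$ obey*

$$\dot y_n=\sum_j\gamma_{nj}(\sigma^{-1}P_ny_j-y_n),\qquad \frac c{(1+r_n)^2}\le\gamma_{nj}\le Cr_j\ \text{ on edges}.\tag{9}$$

*Start a walker at $n_0=n$ at time $t$ and run it backward to time 0. At time $\tau$ it jumps from $i$ to $j$ at rate $\gamma_{ij}(\tau)$. If it visits $n_0,\dots,n_J$, then*

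$$y_n(t)=\mathbb E\big[\sigma^{-J}P_{n_0}\cdots P_{n_{J-1}}\,y_{n_J}(0)\big].\tag{10}$$

*Proof.* **Linear form.** Write $\alpha_{nj},\beta_{nj}$ for the coefficients at $(w_n,w_j)$. Proposition 1 gives

$$\dot s_n=\eta_n\sum_jW_{nj}\big(\sigma\alpha_{nj}s_j+(\beta_{nj}-\lambda)s_n\big).\tag{11}$$

While all $s_j$ are positive, $\dot s_n\ge-Cs_n$, so they remain positive. The quotient rule gives the equation in (9), with

$$\gamma_{nj}=\eta_nW_{nj}\,\sigma\alpha_{nj}\,s_j/s_n.$$

On $[0,t]$, the total jump rates are bounded by some $\bar\gamma$. Iterating the variation-of-constants formula $k$ times produces the terms of (10) with $J<k$. The remainder is $O((\bar\gamma t/\sigma)^k/k!)$, which proves (10).

**Angles.** By (10), $|y_n|\le C$ at all times, so $cr_n\le s_n\le Cr_n$. On an edge, both $u_n$ and $u_j$ have inner product at least $c$ with $\xi_n$. Their angle is therefore at most $\pi-c$. Lemma 2(c) gives

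$$\alpha_{nj}\ge\frac c{(1+r_n)(1+r_j)}.\tag{12}$$

**Norms do not vanish.** By Lemma 2(a), there is $r_*>0$ such that $\sigma\alpha+\beta-\lambda>0$ whenever both norms are at most $r_*$. Let $n$ minimize $s_n$, and suppose $s_n$ is small enough that $r_n\le r_*$.

If $r_j\le r_*$, the $j$-th bracket in (11) is positive because $s_j\ge s_n$. If $r_j>r_*$, it is at least $c-Cs_n$ by (12). Hence $\min_ns_n$ increases whenever it is below a fixed positive level. This gives $r_n\ge r_0$. The bounds on $\gamma_{nj}$ now follow from (12) and the boundedness of $\alpha$. ∎

On the ring, (7) and (9) bound the jump rate at time $\tau$ below by $c(1+\tau)^{-2/3}$, wherever the walker is. Consequently,

$$J\ \text{ stochastically dominates a Poisson variable of mean }\ \Lambda(t)=c\big((1+t)^{1/3}-1\big).\tag{13}$$

### A.5 Proof of Theorem 1

Apply Lemma 3 with $\sigma=1$ and $\xi_n=v$. Its constants then depend only on $m,K,\Gamma$. Here $|y_n|=1/\cos\angle(w_n,v)$. Restarting (10) at any time shows that $\max_n|y_n|$ is nonincreasing. This proves the claim about angles.

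**Errors outside the intersection vanish.** Each $P_n$ commutes with $P_\cap$. A product of $k$ cyclically consecutive projections contains at least $k/N-2$ disjoint copies of $P_N\cdots P_1$. Its norm on $V_\cap^\perp$ is therefore at most $e^2e^{-gk/N}$. By (10) and (13),

$$|(I-P_\cap)y_n(t)|\le C\,\mathbb Ee^{-gJ/N}\le C\exp\big(-(1-e^{-g/N})\Lambda(t)\big).$$

Since $|y_n|\ge1$ and $1-e^{-g/N}\ge g/(2N)$, this proves (2).

**Consensus inside the intersection.** The rates $\gamma_{n,n-1}$ need not be comparable to one another, so we work on the time scale of the slowest agent. Fix a unit vector $e\in V_\cap$ and put $\chi_n=\langle e,y_n\rangle$. Then $\dot\chi_n=\gamma_{n,n-1}(\chi_{n-1}-\chi_n)$. Thus $\max_n\chi_n$ is nonincreasing and $\min_n\chi_n$ is nondecreasing. Suppose their difference tends to $\Delta>0$.

Fix any time $t_0$. Let agent $n$ have the largest norm at $t_0$, and put $L=1+r_n(t_0)$. Replacing $e$ by $-e$ if necessary, we may assume $S-\chi_n(t_0)\ge\Delta/2$, where $S=\max_j\chi_j(t_0)$.

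Consider the window $[t_0,t_0+\epsilon L^2]$, where $\epsilon>0$ is small and independent of $t_0$. By (7), throughout the window $1+r_j\le2L$ for all $j$, and $1+r_n\ge L/2$. Hence all rates are at least $c/L^2$. Also, by Lemma 2(b),

$$|\dot y_n|\le C|\dot w_n|/r_n\le C/L^2.$$

For small enough $\epsilon$, the deficit $S-\chi_n$ therefore stays at least $\Delta/4$ throughout the window.

Divide the window into $N$ equal parts. Each rate has integral at least $\epsilon'=c\epsilon/N$ over each part, and all deficits $S-\chi_j$ are nonnegative. Suppose agent $j-1$ has deficit at least $\Delta'$ from the start of one part until the end of the window. Then agent $j$ has deficit at least $(1-e^{-\epsilon'})\Delta'$ from the end of that part until the end of the window.

Going around the ring from $n$, all deficits end up at least $(1-e^{-\epsilon'})^N\Delta/4$. So the range drops by a fixed amount after every $t_0$, which is a contradiction.

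Thus all $P_\cap y_n$ converge to one vector. By (10), it lies in the convex hull of the $P_\cap y_j(0)$, and its inner product with $v$ is 1. Together with (2), this gives the stated common limit of the $u_n$.

**Sharpening.** Let $r_{\min}=\min_nr_n$ and $\theta_{\max}=\max_n\angle(w_n,w_{n-1})$. The peer of an agent $n$ of minimum norm has at least that norm. Lemma 2(d) therefore gives, for almost every $t$ and such an $n$,

$$\frac d{dt}r_{\min}^3\ge3\eta_n\big(c(r_0)-Cr_{\min}\theta_{\max}\big).\tag{14}$$

Fix any $R$. Since $\theta_{\max}\to0$, the right side is eventually bounded below by a positive constant whenever $r_{\min}\le R$. Hence $r_{\min}\to\infty$. This completes part 1.

**Comparison with ground truth.** Suppose $V_\cap=\mathbb Rv$. By (2), each $\angle(w_n,v)$ decays faster than any power of $t$. By (7), $r_{\min}\theta_{\max}\to0$. Once $r_{\min}\ge1$, we may use $r_0=1$ in (14). This gives

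$$\liminf_{t\to\infty}r_{\min}^3/t\ge3c(1)\min_j\eta_j.$$

The upper bound in Lemma 2(e) proves the claim for Co-RL. Inequality (7) also holds with ground-truth labels, so the lower bound in Lemma 2(e) proves the claim for supervised GRPO.

**Necessity.** If $V_\cap\ne\mathbb Rv$, choose a unit vector $v'\in V_\cap\setminus\{v\}$ so close to $v$ that all $\langle w_n(0),v'\rangle$ are positive. The two rules select different answers with some probability $\Delta>0$. Every policy has errors under $v$ and $v'$ that sum to at least $\Delta$. A label-free procedure receives identically distributed inputs in the two cases. Its error therefore cannot vanish in both. ∎

### A.6 Proof of Theorem 2

**Gaussian features.** Integrating (14) and using (2) and (7) gives $r_{\min}(t)^3\ge ct-C'$. The constants depend only on $m,K,N,g,\Gamma$. By Lemma 2(e), we can choose $t_1$, independent of the dimensions, at which all errors along (1) are at most $\delta/4$.

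Since $\frac1K\sum_k|\hat A^k|\le1$, one sampled update of agent $n$ has norm at most $\varepsilon\eta_n\max_a|P_nz_a|$. Its second moment is at most $\varepsilon^2\Gamma^2m\bar d$. The accumulated noise of all agents is a martingale. By Doob's inequality, its maximum has second moment at most $CNt_1^2\bar d/T$.

The drift is bounded and Lipschitz with dimension-free constants. By the discrete Gronwall inequality, the final iterates are within $C''\sqrt{\bar d/T}$ of $w(t_1)$ in $L^2$, with $C''$ dimension-free. The function $\operatorname{Err}$ is also Lipschitz with a dimension-free constant. Markov's inequality gives the claim for large $B$.

**Independent coordinates.** Let $\tilde F$ be the drift under the new feature law. The noise bound, the boundedness of the drift and the Lipschitz bounds require only identity covariance, so they still hold. It remains to compare $\tilde F$ with $F$ along the Gaussian trajectory.

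That trajectory is a random rotation of a fixed bounded Lipschitz curve on $[0,t_1]$. A uniform unit vector has sup-norm tending to zero in probability. A finite net of times shows that

$$\iota=\max\Big(\|v\|_\infty,\ \sup_{n,\,t\le t_1}\|w_n(t)\|_\infty\Big)$$

also tends to zero in probability as $d\to\infty$, uniformly over configurations.

For a feature coordinate $\zeta$, Taylor expansion gives $|\mathbb E\zeta f(\zeta)-\mathbb Ef'(\zeta)|\le2\kappa\|f''\|_\infty$. Applying this to each coordinate yields

$$\tilde F_i=\tilde\alpha w_i'+\tilde\beta w_i+O\big(\kappa(w_i^2+w_i'^2)\big).$$

Here $\tilde\alpha,\tilde\beta$ are the expectations (6) under the new law. Replacing coordinates by Gaussians one at a time (Lindeberg's method) changes these by $O(\kappa\sum_i(|w_i|^3+|w'_i|^3))$. Hence $|\tilde F-F|=O(\kappa\iota)$ along the trajectory. This adds $O(\kappa\iota)$ to the Gronwall bound.

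Finally, as $\iota\to0$, the logits of $w_n(t_1)$ and the true scores approach their joint Gaussian law by the central limit theorem. The function $p_{a^\star}$ is bounded and almost everywhere continuous, however ties are broken. So the error of $w_n(t_1)$ under the new law is at most $\delta/2$ for small $\iota$. The claim follows as before. ∎

### A.7 Proof of Theorem 3

**A dominant eigenvalue.** Let $Q=P_N\cdots P_1$ and $\nu=N\delta\le\tilde g/8$. By telescoping, any product of at most $N$ of the projections moves $v$ by at most $\nu$. On $\mathbb Rv\oplus v^\perp$ we can therefore write

$$Q=\begin{pmatrix}s&f^\top\\ f'&Q_\perp\end{pmatrix},\qquad s\ge1-\nu,\quad|f|,|f'|\le\nu,\quad\|Q_\perp\|\le1-\tilde g.$$

For $|z|\ge1-\tilde g/2$,

$$\det(z-Q)=\det(z-Q_\perp)\,\big(z-s-f^\top(z-Q_\perp)^{-1}f'\big),$$

and $|f^\top(z-Q_\perp)^{-1}f'|\le2\nu^2/\tilde g\le\tilde g/32$. On the circle $|z|=1-\tilde g/2$ we have $|z-s|\ge3\tilde g/8$. By Rouché's theorem, all eigenvalues but one lie inside the circle.

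The remaining eigenvalue $\mu$ is simple, real and within $\tilde g/32$ of $s$. Hence $1/2<\mu\le1$. Its right and left eigenvectors

$$\hat v=v+(\mu-Q_\perp)^{-1}f',\qquad\xi=v+(\mu-Q_\perp^\top)^{-1}f$$

are within $2\nu/\tilde g$ of $v$. The powers $\mu^{-k}Q^k$ converge to a projection onto $\mathbb R\hat v$.

**Applying Lemma 3.** Put $\sigma=\mu^{1/N}$. Starting from $\xi_{N+1}=\xi$, define $\xi_n=\sigma^{-1}P_n\xi_{n+1}$ for $n=N,\dots,1$. Then $\xi_1=\xi$, so the edge relations hold. A positive multiple of each $\xi_n$ is within $2\nu/\tilde g+\nu\le3\nu/\tilde g$ of $v$. The hypothesis thus gives $\langle\xi_n,w_n(0)\rangle>0$. The path products are bounded because $\mu^{-k}Q^k$ is bounded. So Lemma 3 applies.

Let $v_n=P_n\cdots P_1\hat v$. As $J\to\infty$, every limit point of the vector inside the expectation (10) is a multiple of $v_n$. Its inner product with $\xi_n$ is always 1. Also,

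$$\langle\xi_n,v_n\rangle=\sigma^{n-1}\langle\xi,\hat v\rangle>0.$$

By (13) and bounded convergence, $y_n(t)\to v_n/\langle\xi_n,v_n\rangle$. Finally, $|v_n-v|\le3\nu/\tilde g$ gives the angle bound. ∎

### A.8 Proof of Theorem 4

Apply Lemma 3 with $\sigma=1$ and $\xi_n=v$. Lemma 2(b) gives $\dot r_n\le\eta_n(C-\lambda r_n)$, so the norms are bounded. Hence $c\le\gamma_{nj}\le C$ on every edge.

For each vertex, fix a directed walk that starts there, departs from every vertex at least once, and ends at vertex 1. The product of projections along this walk has norm less than 1 on $V_\cap^\perp$. In each unit time interval, the backward walker follows exactly the walk assigned to its current vertex with conditional probability at least $c$. By (10), $(I-P_\cap)y_n(t)$ decays exponentially.

For the same reason, $P_\cap y_n(t+1)$ is a convex combination of the $P_\cap y_j(t)$ with weight at least $c$ on $j=1$. Their convex hulls are thus nested, with geometrically shrinking diameters. The common limit has inner product 1 with $v$, which proves the theorem. ∎

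### A.9 Proof of Theorem 5

The origin is an equilibrium, so a nonzero solution never reaches it. The quantity $\langle w,F(w,w')\rangle$ depends only on $(r,r',\theta)$ and is locally Lipschitz in the norms. On compact time intervals, therefore,

$$\Big|\frac d{dt}(r_A^2-r_B^2)\Big|\le C|r_A^2-r_B^2|.$$

Hence $r_A=r_B=r$ at all times, and the agents share the same $\alpha$ and $\beta$.

Put $s_\pm=\langle w_A\pm w_B,v\rangle$ and suppose $s_+(0)>0$. Then

$$\dot s_\pm=\eta(\beta\pm\alpha)s_\pm,\qquad\dot r=\eta(\beta+\alpha\cos\theta)r.$$

So $s_+/r=\langle u_A+u_B,v\rangle$ is nondecreasing, and $\theta\le\pi-c$. Lemma 2(c) and (7) give $\alpha\ge c(1+t)^{-2/3}$. The ratio $s_-/s_+$ is proportional to $\exp(-2\eta\int_0^t\alpha)$, so it tends to zero.

Both agents are therefore above chance after a finite time, and Theorem 1 applies. If $s_+(0)<0$, apply the same argument to $-v$. The agents then learn to select the lowest-scoring answer. The equivalence for $m=2$ follows from (8). ∎

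### A.10 Proof of Theorem 6

Put $Z=z_1-z_2$, $L=\langle w,Z\rangle$ and $L'=\langle w',Z\rangle$.

**Self-rewarding.** For odd $K\ge3$, the expected self-rewarded update $G(L)$ of a single log-odds has the sign of $L$ (Yang et al., 2026, Proposition 2). As in Appendix A.3,

$$\dot w=T_A\,\mathbb E[G(L)Z]=\chi(r)T_Aw,\qquad\chi(r)=\mathbb E[LG(L)]/r^2>0.$$

Thus $w(t)=e^{\tau(t)T_A}w(0)$, with $\dot\tau=\chi(r)$. If $\tau$ were bounded, $r$ would stay in a compact subset of $(0,\infty)$, and $\dot\tau$ would be bounded below by a positive constant. This is a contradiction, so $\tau\to\infty$. Part 1 follows, using (8) for the accuracy.

**Comparing sharpening with turning.** For Co-RL, (4) becomes $F=\mathbb E[\psi(L)\phi(L')Z]$. Here $\psi=h(p_1)p_2=h(p_2)p_1$ is even and comparable to $e^{-|L|}$. The function $\phi=M_1-M_2$ is odd, and its derivative is proportional to $(q_1q_2)^{(K+1)/2}$.

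Write $\rho=\langle u,u'\rangle$, $R=\langle w,F\rangle$ and $\gamma=\alpha r'/r$. We claim that

$$c\rho\gamma\le R\le C\rho\gamma\qquad\text{if }\rho>0,\ r\ge1.\tag{15}$$

Let $\bar\phi(l)=\mathbb E[\phi(L')\mid L=l]=\mathbb E\,\phi(\rho r'l/r+\zeta)$, where $\zeta$ is a centered Gaussian. Gaussian convolution preserves even functions that decrease in $|l|$. Applied to $\phi'$, this shows that $\bar\phi$ is odd, increasing, and concave on $[0,\infty)$. Moreover,

$$R=\mathbb E[L\psi(L)\bar\phi(L)],\qquad\rho\gamma=2\,\mathbb E[\psi(L)\bar\phi'(L)].$$

The density of $L$ is at most $C/r$ everywhere and at least $c/r$ on $[-2,2]$. Both expectations are therefore comparable to $\bar\phi(1)/r$. For the lower bounds, restrict to $[1,2]$ and $[0,1]$, respectively. For the upper bounds, use $\bar\phi(k+1)-\bar\phi(k)\le\bar\phi(1)$ for integers $k\ge0$, together with the decay of $\psi$. This proves (15).

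**A monotone quantity.** Constants may now depend on the extreme nonzero eigenvalues of the $T_n$. Let $\nu_n=\langle w_n,T_n^{-1}w_n\rangle$, with the inverse taken on $V_n$. Then $\nu_n$ is comparable to $r_n^2$, and $\dot\nu_n=2R_n$.

Put $f_A=P_Au_B-\rho u_A$ and $f_B=P_Bu_A-\rho u_B$. Proposition 1 gives $P_nF=r_n\gamma_nf_n+(R_n/r_n)u_n$ for agent $n$. While $\rho>0$ and both norms are at least 1,

$$
\dot\rho=\sum_n\Big(\gamma_n\langle f_n,T_nf_n\rangle+\frac{R_n}{r_n^2}\langle f_n,T_nu_n\rangle\Big)
\ge\sum_n\Big(c\gamma_n|f_n|^2-\frac{CR_n^2}{\gamma_nr_n^4}\Big).
$$

By (15), the subtracted term is at most $C_1\dot\nu_n/\nu_n^2$. Hence $\Psi=\rho-C_1(1/\nu_A+1/\nu_B)$ satisfies

$$\dot\Psi\ge c\sum_n\gamma_n|f_n|^2.\tag{16}$$

For large $C_*$, the hypothesis gives $\Psi(0)>1-g\ge0$. It also forces $r_n(0)^2>C_*$. Since $\nu_n$ and $\Psi$ are nondecreasing, it follows by continuity that $r_n\ge1$ and $\rho\ge\Psi(0)$ at all times.

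Lemma 2(c) now gives $\gamma_n\ge c/\nu_n$. By (15), $\dot\nu_n\ge c/\nu_n$, so $\nu_n\to\infty$ and $\rho\to\lim\Psi$. Lemma 2(b) gives $\nu_n\le C(1+t)$, so $\gamma_n\ge c/(1+t)$.

**Identifying the limit.** The map $\mathcal M(e,e')=(P_Ae',P_Be)$ is symmetric on $V_A\oplus V_B$. It has eigenvalues $\pm1$ on $(v,\pm v)$, and norm $1-g$ on the orthogonal complement of these vectors. Therefore $(\mathcal M-1)(\mathcal M-1+g)$ is positive semidefinite. Evaluating it at $(u_A,u_B)/\sqrt2$ gives Temple's inequality

$$\tfrac12\big(|f_A|^2+|f_B|^2\big)\ge(1-\rho)(\rho-1+g).$$

Since $\Psi\le1$ and $\int dt/(1+t)=\infty$, (16) forces $\rho\to1$.

Finally, put $\omega=\langle u_A,v\rangle\langle u_B,v\rangle$. Splitting each $u_n$ along $v$ and $v^\perp$ gives $\rho\le\omega+(1-g)(1-|\omega|)$. Thus $\omega>0$ at all times, and $\omega\to1$. Both factors start positive, so $u_A,u_B\to v$. Lemma 2(e) completes the proof. ∎

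### A.11 A Distributional Assumption Is Necessary

Consider four binary prompts $(1,1),(1,2),(2,1),(2,2)$, with probabilities $0.6,0.05,0.05,0.3$. Agent $A$ has one log-odds parameter for the correct answer for each value of the first coordinate. Agent $B$ has one for each value of the second. Their only common direction is the constant one, which is the correct rule. Start both at $(3,-1)$, where their accuracy exceeds $0.7$.

Let $\phi=M_1-M_2$ as a function of the peer's log-odds. The derivative of $A$'s second parameter has the sign of $0.3\,\phi(L_{B,2})+0.05\,\phi(L_{B,1})$. By Lemma 1(2), $\phi(-1)\le-\tanh(1/2)<-0.4$. So this derivative is negative whenever $L_{B,2}\le-1$. The same holds with the agents exchanged. Both agents therefore prefer the wrong answer forever on 35% of the prompts.
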